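# Polynomial Width Cannot Compress the Chain of Thought of Constant-Precision Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that writes a chain of thought (CoT) pays for every token, so one would like to trade tokens for a larger model. Li, Liu, Zhou and Ma (2024) showed that, at constant depth and constant precision, polynomial embedding size makes $O(\log n)$ steps of CoT unnecessary. We prove unconditional limits on this trade. For every $T$ between $\omega(\log n)$ and $n^{1-\epsilon}$, we construct a problem solved with $T$ binary steps, on which every such transformer with $0.99T$ binary steps has accuracy at most $1/2+2^{-\Omega(T)}$. Every CoT that solves the problem, of any polynomial length and vocabulary size, has entropy at least $(1-o(1))T$. We also show that following a point through $k$ permutations of $W$ points costs $\Theta(k\log W)$ bits of CoT. Both results come from new switching lemmas and hold against all of non-uniform $\mathsf{AC}^0$. The second rests on a correlation bound that is optimal at every fixed circuit depth $\Delta$. It determines the depth-$\Delta$ circuit size of iterated permutation multiplication to be $W^{\Theta(k^{1/(\Delta-1)})}$, improving bounds of Beame, Impagliazzo and Pitassi and of Rossman.

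## 1 Introduction

Generating intermediate tokens lets a transformer of fixed depth carry out long serial computations (Feng et al., 2023; Merrill & Sabharwal, 2024). Li et al. (2024) gave an exact account of this at constant precision and polynomial embedding size: $T$ steps of CoT have the power of $T$ adaptive calls to $\mathsf{AC}^0$ circuits. They also showed that $O(\log n)$ steps add nothing, because a wide model can try every short CoT in parallel.

This raises the question of how much more of the CoT a wider or deeper model can absorb. The savings can be large. Parity of $n$ bits takes only $n/\log^c n$ steps, for any constant $c$. Counting parameters gives no lower bound, since the model with the shorter CoT may be polynomially larger. The correlation bounds for parity (Håstad, 2014; Impagliazzo et al., 2012) separate two CoT lengths only when their ratio exceeds every power of $\log n$. They leave open whether $\log^3 n$ steps are stronger than $\log^2 n$, and whether every CoT of length $\sqrt n$ can be shortened by a factor of $\log^{100}n$.

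We show that in general not even one percent can be saved (Theorem 3.2). The bound concerns the information in the CoT, so it also applies to models that use filler tokens or a large vocabulary.

We then turn to permutation composition over a large set, where $k$ permutations of $W$ points are given as tables. A three-layer transformer with logarithmic embedding size can follow a point through the tables by writing down each point it visits. We prove that polynomial embedding size and any constant depth improve on this by at most a constant factor, even on random inputs (Theorem 3.4). The circuit lower bound behind this result is optimal at every fixed depth (Theorem 3.3).

These bounds determine all inclusions among the polynomial-width classes of Li et al. for CoT lengths up to $n^{1-\epsilon}$. The class with $T_1$ steps is contained in the class with $T_2$ steps exactly when $T_1=O(T_2+\log n)$ (Theorem 3.5).

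## 2 Notations and Preliminaries

Logarithms are in base 2, $[n]=\{1,\dots,n\}$, and $H$ denotes Shannon entropy.

### 2.1 Decoder-only Transformers

We use the model of Li et al. (2024, Sections 2.1 and 3.1). A transformer has a vocabulary $\mathcal V\supseteq\{0,1\}$, embedding size $d$, arbitrary token and position embeddings, and $L$ layers. Each layer consists of causal softmax attention and a two-layer ReLU network, both with residual connections.

Every operation is rounded to a finite number format, and overflow saturates. Sums are accumulated from left to right, with rounding after each addition. Decoding is greedy, with ties broken in a fixed order. With $T$ steps of CoT, the transformer generates $T$ tokens and then its answer. In lower bounds we give division by zero the value $0$ and read every answer other than $1$ as $0$. These conventions can only increase accuracy.

**Definition 2.1 (Standard family).** A *standard family* has one transformer for each input length $n$. The depth and the numbers of significand and exponent bits are bounded by constants. The embedding size, vocabulary size and number of steps are bounded by a polynomial in $n$.

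**The class $\mathsf{CoT}[T,d]$.** This class contains the decision problems solved by a standard family with vocabulary $\{0,1\}$, $O(T(n))$ steps and embedding size $O(d(n))$. Li et al. write it as $\mathsf{CoT}[T,d,1,1]$. Their Theorems 3.1 and 3.8 give
$$\mathsf{CoT}[\log n,\mathrm{poly}(n)]=\mathsf{CoT}[0,\mathrm{poly}(n)]=\mathsf{AC}^0. \tag{1}$$

### 2.2 Circuit Complexity

**Circuits.** Circuits have AND and OR gates of unbounded fan-in. Negations count toward neither size nor depth. The class $\mathsf{AC}^0$ is non-uniform.

**Advantage.** Let $f$ be a Boolean function that is balanced under a given input distribution. For a $\{0,1\}$-valued function $C$, put
$$\mathrm{adv}(C,f)=\big|\mathbb E[C(x)(-1)^{f(x)}]\big|=\big|\Pr[C(x)=f(x)]-\tfrac12\big|.$$

**Fact 2.1 (Li et al., 2024).** Fix a number format. On contexts of length $N\ge2$, the event that a transformer generates a given next token is decided by a circuit of depth $O(L)$ and size $(Ld|\mathcal V|N)^{O(1)}$.

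This is the simulation behind their Theorem 3.1. Each arithmetic operation either reads a constant number of bits or is an iterated rounded sum. Their Theorem D.1 gives circuits of constant depth and polynomial size for such sums.

## 3 Lower Bounds for Transformers with Chain of Thought

### 3.1 From Correlation Bounds to CoT Lower Bounds

Li et al. prove (1) by enumerating the possible CoTs. The same enumeration turns correlation bounds into bounds on length and entropy.

**Lemma 3.1.** For each number format there is an integer $c_0\ge2$ with the following property. Consider a transformer with $T$ steps and accuracy $1/2+\alpha$ on a balanced function $f$ of $n\ge2$ bits. Let $Z$ be its CoT. Suppose every circuit of depth $c_0L$ and size $(Ld|\mathcal V|(n+T))^{c_0}$ has advantage at most $\gamma\in(0,1]$. Then, for all $\theta\in(0,1)$,
$$\alpha\le|\mathcal V|^T\gamma,\qquad H(Z)\ge2(\alpha-\gamma^\theta)(1-\theta)\log(1/\gamma).$$

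*Proof.* Let $C_{z,b}(x)$ indicate that the CoT is $z$ and the answer is $b$. It is the conjunction of $T+1$ next-token tests in which the prefixes of $z$ are hard-wired. By Fact 2.1 it has the stated depth and size. With $p_z=\Pr[Z=z]$,
$$2\alpha=\sum_{z,b}(-1)^b\,\mathbb E[C_{z,b}(-1)^f]\le\sum_z\min(2\gamma,p_z).$$
This gives the first bound. At most $\gamma^{\theta-1}$ strings have $p_z\ge\gamma^{1-\theta}$, and they contribute at most $2\gamma^\theta$ to the last sum. The other strings therefore have total probability at least $2\alpha-2\gamma^\theta$. Each has $\log(1/p_z)\ge(1-\theta)\log(1/\gamma)$, which gives the second bound. ∎

In particular, a function solved with $T$ binary steps always admits an $\mathsf{AC}^0$ circuit with advantage at least $2^{-T-1}$. Our first theorem shows that this exponent is asymptotically exact.

### 3.2 Some Chains of Thought Cannot Be Compressed

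**Theorem 3.2.** Let $\epsilon>0$, and let $T=T(n)$ satisfy $T=\omega(\log n)$ and $T\le n^{1-\epsilon}$. There is a decision problem with the following properties for large $n$. Probabilities are over uniform inputs, under which the problem is balanced.

1. A standard family with vocabulary $\{0,1\}$ solves it on all inputs with at most $T$ steps.
2. For all constants $\Delta$ and $c$, every circuit of depth $\Delta$ and size $n^c$ has advantage at most $2^{-(1-o(1))T}$.
3. Every standard family with $T'$ steps has accuracy at most $1/2+|\mathcal V|^{T'}2^{-(1-o(1))T}$. If its accuracy is $1-o(1)$, its CoT has entropy at least $(1-o(1))T$.

*Proof sketch.* The input consists of an $m$-bit key and many tables. Hashes of the key select one bit from each table. The selected bits form a new key and new tables, and this repeats $g$ times, where $g$ grows slowly. The answer is the parity of the last $m$ selected bits. A transformer solves the problem by writing down the keys and then the running parities.

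Now fix the current key and all unselected bits at random. We show that this removes one layer from a small circuit, except with probability $2^{-(1-o(1))m}$. That is about the probability of guessing the whole key. A circuit of constant depth retains an advantage only if the exception occurs in all but a constant number of the $g$ rounds. The full proof is in Appendices A and B.

### 3.3 Optimal Bounds for Permutation Composition

**Definition 3.1.** Let $W=2^\lambda$. Given maps $\pi_1,\dots,\pi_k$ on $\{0,1\}^\lambda$, let $\mathsf{Hop}_{k,W}$ be the first bit of $\pi_k\circ\cdots\circ\pi_1(0^\lambda)$. The input lists the $k$ tables in binary, in lexicographic order, and may be padded to any length $n\ge kW\lambda$. Accuracy and advantage refer to independent uniform permutations.

**Theorem 3.3.** There is an absolute constant $A$ such that the following hold for all integers $\Delta\ge2$ and $\sigma,k\ge1$.

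1. If $W\ge(A\Delta\sigma)^{A\Delta}$, every circuit $C$ of depth $\Delta$ and size at most $W^\sigma$ satisfies
$$\mathrm{adv}(C,\mathsf{Hop}_{k,W})\le W^{-\lfloor k/(A\Delta\sigma)^{\Delta-1}\rfloor}.$$
This also holds if the input is given as permutation matrices.
2. Some circuit of depth $\Delta$ and size $O(k\Delta W^{\sigma+2})$ has advantage at least $\frac12W^{-\lfloor k/\sigma^{\Delta-1}\rfloor}$. It is exact if $k\le\sigma^{\Delta-1}$.

Part 2 is the usual divide-and-conquer construction. Part 1 matches it at every fixed depth, up to a constant factor in $\sigma$.

For fixed $\Delta$ and growing $k\le W^{1/(2A)}$, the depth-$\Delta$ circuit size of $\mathsf{Hop}_{k,W}$ is therefore $W^{\Theta(k^{1/(\Delta-1)})}$. The same holds for iterated permutation multiplication, which asks whether the product fixes $0^\lambda$. Indeed, a circuit for that problem has advantage $1/W$ on $\mathsf{Hop}_{k,W}$, and Part 1 excludes this once $k\ge2(A\Delta\sigma)^{\Delta-1}$.

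*Proof sketch.* Consider a table lookup whose address is the sum of several shares. A narrow term of a DNF cannot read all the shares, so it rarely contains the addressed cell. We turn this observation into a switching lemma and compose $\Delta$ levels of such lookups. A reversible program evaluates the composition, and its instructions are the permutations. The full proof is in Appendices A and C.

**Theorem 3.4.**

1. A three-layer, constant-precision transformer with embedding size $O(\log n)$ solves $\mathsf{Hop}_{k,W}$ on all inputs with $(k-1)\log W$ binary steps.
2. For each number format there is a constant $c$ with the following property. Suppose $Ld|\mathcal V|(n+T)\le W^\sigma$ for an integer $\sigma$, and $W\ge(cL\sigma)^{cL}$. Then accuracy at least $2/3$ requires
$$T\log|\mathcal V|\ge\Big\lfloor\frac{k}{(cL\sigma)^{cL}}\Big\rfloor\log W-3.$$
3. If $k\to\infty$ and $n\le W^{O(1)}$, the CoT of every standard family with accuracy at least $2/3$ has entropy $\Omega(k\log W)$.

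*Proof.* Part 1 is proved in Appendix D. For Part 2, apply Theorem 3.3 with depth $c_0L$ and size $W^{c_0\sigma}$, and take $c=Ac_0^2$. Then use Lemma 3.1 with $\alpha\ge1/6$. In Part 3, $L$ and $\sigma$ are constants, so we may take $\gamma=W^{-\Omega(k)}$. Use Lemma 3.1 with $\theta=1/2$. ∎

### 3.4 Logarithmic CoT Is the Only Collapse

**Theorem 3.5.** Let $0<\epsilon<1$, let $T_1(n)\le n^{1-\epsilon}$, and let $T_2$ be polynomially bounded. The following are equivalent:

1. $T_1=O(T_2+\log n)$.
2. $\mathsf{CoT}[T_1,\mathrm{poly}(n)]\subseteq\mathsf{CoT}[T_2,\mathrm{poly}(n)]$.
3. $\mathsf{CoT}[T_1,\log n]\subseteq\mathsf{CoT}[T_2,\mathrm{poly}(n)]$.

*Proof.* Assume the first statement. At lengths where $T_2(n)\ge\log n$, keep the given transformer. At the other lengths it uses $O(\log n)$ steps, which can be removed by (1). This proves the second statement, and the third follows.

Assume the third statement. Put $\lambda=\lfloor\frac\epsilon2\log n\rfloor$ and $k=\lfloor T_1/\lambda\rfloor+1$. For large $n$ we have $kW\lambda\le n$, and $\mathsf{Hop}_{k,W}$ is in $\mathsf{CoT}[T_1,\log n]$ by Theorem 3.4. A standard family therefore solves it with $T'=O(T_2)$ binary steps. At each large length, either $T'\ge n\ge T_1$, or Part 2 of Theorem 3.4 applies with constant $L$ and $\sigma$. In the latter case $T_1\le k\lambda=O(T'+\lambda)$. ∎

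## 4 Related Works

**Lower bounds on CoT.** Amiri et al. (2025) prove linear lower bounds for parity and other tasks under unique hard attention. Those bounds do not carry over to the present model, where parity has a sublinear CoT. Barceló et al. (2025) determine the number of steps for iterated composition with one hard-attention layer. Tomlinson et al. (2026) prove lower bounds in a model of bounded information flow. Chen et al. (2024) prove unconditional bounds for multi-layer decoders of small width.

Le et al. (2026) establish a fine-grained CoT hierarchy in the spirit of the time hierarchy theorem. Our hierarchy concerns the non-uniform classes of Li et al., in which the competing model may have any polynomial width and any constant depth. He et al. (2026) show that a successful CoT cannot be written by a shallow computation when shallow computations fail at the task. Our entropy bounds quantify how much information such a CoT must contain.

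**Circuits for permutation composition.** Ajtai (1989) proved that connectivity at any unbounded distance is outside $\mathsf{AC}^0$, which already shows that $\log n$ in (1) cannot be increased. For iterated permutation multiplication, Beame et al. (1998) proved the size bound $W^{k^{\exp(-O(\Delta))}}$ for $k\le\log W$. Rossman (2024) improved it to $W^{\Omega(k^{1/(2\Delta+O(1))})}$ for $k\le\log^*W$. Theorem 3.3 gives the optimal power of $k$, allows $k$ up to a fixed power of $W$, and gives correlation $W^{-\Omega(k)}$ at polynomial size. It does not recover the $\Omega(\log k)$ depth bound that Rossman (2018) proved for $k\le\log\log W$.

Chen et al. (2016) proved a size bound of $W^{\Omega(k^{1/\Delta}/\Delta)}$ for distance-$k$ connectivity in general graphs. Their result does not apply to permutations. We follow their plan of embedding a read-once formula in a path problem.

**Techniques.** Common decision trees for many DNFs are due to Håstad (2014) and Impagliazzo et al. (2012). Our decoder adapts Razborov's (1995) proof of the switching lemma. The new step is to withhold part of the key from the decoder, so that finding the unrestricted variables becomes an unlikely prediction. Lemma A.4 combines this with cell sampling (Siegel, 2004; Panigrahy et al., 2010).

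The lookup with shares is the generalized addressing function of Babai et al. (2003). Hoza (2024) also combines circuit simplification with XORs of copies to amplify hardness against $\mathsf{AC}^0$. Appendix C uses uncomputation (Bennett, 1973) and the randomization of Kilian (1988).

## 5 Conclusion

At constant depth and precision, polynomial width removes $O(\log n)$ steps of CoT. For lengths between $\omega(\log n)$ and $n^{1-\epsilon}$, it cannot in general remove any constant fraction of the steps, or of the information they carry. For permutation composition it saves at most a constant factor, which we bound in terms of depth and width. Whether the polynomial-width hierarchy continues beyond linear CoT length remains open.

## A Switching Lemmas for Table Lookups

### A.1 Restrictions, Witnesses and Decoding

Variables take values in an alphabet $\Sigma$ of size $q\ge2$. Some are *key variables*. The others are *cells*, partitioned into *tables*. An assignment to the key determines one *live* cell in each table. For a full assignment $x$, let $\mathsf{Sel}(x)=y$ list the values of the live cells, indexed by table.

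The random restriction $\rho$ assigns independent uniform values to the key and to all cells that are not live. Full assignments $x$ correspond bijectively to pairs $(\rho,y)$. Thus $x$ is uniform when $\rho$ and $y$ are independent and uniform.

An *$r$-DNF* is an ordered disjunction of terms, each prescribing the values of at most $r$ distinct variables. A decision tree queries whole variables. Fix $r$-DNFs $F_1,\dots,F_S$.

**Definition A.1.** A restriction $\rho$ is *$(t,\ell)$-good* if there is a decision tree in $y$, of depth less than $t$, at each of whose leaves every $F_i|_\rho$ has a decision tree of depth at most $\ell$.

**Definition A.2 (Witness).** A *phase* for $\rho$ starts from an index $i\in[S]$ and a partial assignment $\eta$ to the live cells. It repeats the following *step*.

1. Take the first term of $F_i$ not falsified by $\rho$ and the current $\eta$. This term must exist and have an unassigned variable.
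2. Call its unassigned variables *exposed*. They are live cells, and the term prescribes their *satisfying values*.
3. Extend $\eta$ by giving these cells some values, called their *inner values*.

The phase ends after the first step at which it has exposed more than $\ell$ cells in total.

A *witness* is a sequence of phases together with an *outer value* for each exposed cell. Each phase starts from the assignment that gives outer values to exactly the cells exposed in earlier phases.

A phase has at most $\ell+1$ steps and exposes between $\ell+1$ and $\ell+r$ cells. No cell is exposed twice in a witness, so the exposed cells lie in distinct tables.

**Lemma A.1.** If $\rho$ is not $(t,\ell)$-good, it has a witness exposing at least $t$ cells.

*Proof.* Suppose $F_i|_{\rho\eta}$ has no decision tree of depth at most $\ell$. Consider the tree that repeatedly queries all unassigned variables of the first term not yet falsified. It stops when that term is satisfied or no term remains. This tree computes $F_i|_{\rho\eta}$, so it has a path with more than $\ell$ queries. An initial part of that path is a phase starting from $(i,\eta)$.

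Build a common tree as follows. At a node with assignment $\eta$, stop if every $F_i|_{\rho\eta}$ has a tree of depth at most $\ell$. Otherwise choose a phase as above, query all the cells it exposes, and continue. Since $\rho$ is not good, some branch has length at least $t$. Its phases form a witness, with the answers along the branch as outer values. ∎

The *record* of a set $\mathcal P$ of phases of a witness lists their indices $i$. For each cell they expose, in order, it also lists:

- its position within the term that exposed it;
- its inner and outer values;
- whether it ends a phase, ends only a step, or neither.

The record does not name the terms or the cells. The number of possible records with $N$ cells is at most
$$(3rq^2)^NS^{N/(\ell+1)}. \tag{2}$$

**Lemma A.2 (Decoding).** There is a deterministic decoder, depending only on $F_1,\dots,F_S$, with the following property. Let $\mathcal P$ be a set of phases of a witness for $\rho$. Let $R$ be a set of key variables containing all those in the terms used by $\mathcal P$. Suppose $y$ gives satisfying values to the cells exposed in $\mathcal P$, and outer values to the other exposed cells.

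Given $R$, the record of $\mathcal P$, and the values of $x=(\rho,y)$ on $R$ and on all cells, the decoder outputs the cells exposed in $\mathcal P$.

*Proof.* The decoder keeps a working copy of the cells and processes the recorded steps in order. At each step it finds the first term of the indicated DNF that uses no key variable outside $R$ and is true under the working copy. It outputs the cells at the recorded positions and overwrites them with their inner values. At the end of a phase, it overwrites that phase's cells with their outer values. It aborts if an instruction cannot be followed.

By induction, before each step the working copy and the true key together extend $\rho\eta$, where $\eta$ is the current assignment of the witness. Skipped phases cause no difficulty, since their cells already hold outer values. The cells about to be exposed still hold satisfying values. Hence the term used by the witness is true, and all earlier terms are false. That term uses no key variable outside $R$, so the decoder finds it. ∎

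### A.2 Addresses Given by Independent Shares

**Lemma A.3.** Let $\Sigma=\mathbb F_2^b$. Suppose the cells of each table are indexed by $\Sigma^{12}$. Suppose each table has its own $2r$ *shares*, each consisting of 12 key variables, and its live cell is indexed by their sum. If $q\ge36r^2$ and $S\le q^{\ell+1}$, then for all $t\ge1$,
$$\Pr[\rho\text{ is not }(t,\ell)\text{-good}]\le q^{-t}.$$

*Proof.* Let $p_N$ be the probability that $\rho$ has a witness exposing exactly $N$ cells. Fix one such witness for each such $\rho$. Draw $x=(\rho,y)$ uniformly. Independently, erase each share with probability $1/(r+1)$, and let $R$ consist of the key variables that remain.

Say that a record with $N$ cells *succeeds* if the decoder outputs $N$ cells in distinct tables, all of them live, and at least $N/2$ of those tables have an erased share.

Fix a record, and condition on $R$ and on everything the decoder sees. Its output is then fixed. The live cells of the tables with an erased share remain independent and uniform among $q^{12}$ positions. So the record succeeds with probability at most $q^{-6N}$.

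Now fix a $\rho$ that has a witness with $N$ cells. The witness uses at most $N$ terms, which touch at most $rN$ shares. Each table has $2r$ shares, so at least $\lceil N/2\rceil$ of the tables with exposed cells have an untouched share. Choose one untouched share in each of $\lceil N/2\rceil$ such tables.

Consider the event that $y$ gives all exposed cells their satisfying values, no touched share is erased, and all chosen shares are erased. Its probability is at least
$$q^{-N}\Big(1-\frac1{r+1}\Big)^{rN}(r+1)^{-N}\ge(e(r+1)q)^{-N}\ge(6rq)^{-N}.$$
On this event the record of the whole witness succeeds, by Lemma A.2. A union bound over the records counted in (2) gives
$$p_N\le(6rq)^N(3rq^2)^Nq^Nq^{-6N}=(18r^2/q^2)^N\le(2q)^{-N}.$$
Sum over $N\ge t$ and apply Lemma A.1. ∎

### A.3 Addresses Given by a Common Key

**Lemma A.4.** Let $q=2$ and let the key have $m$ bits. Suppose that any choice of one cell in each of $K$ distinct tables is live under at most $2^\kappa$ keys. For an integer $P\ge1$, put
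$$J=\lceil K/r\rceil,\qquad M=P^{r(r+1)},\qquad t=2rJM.$$
Then $\rho$ fails to be $(t,r)$-good with probability at most $2^{t-m}\Lambda$, where
$$\Lambda=M\cdot2^{r(r+1)\lceil m/P\rceil}\cdot(24r)^{2rJ}S^{2J}\cdot2^\kappa.$$

*Proof.* Partition the key into $P$ parts of size at most $\lceil m/P\rceil$. Each of the $M$ tuples of $r(r+1)$ parts defines a set $R$, namely their union.

From the values of all cells, form a list of candidate keys as follows. Run the decoder on each such $R$, each assignment to $R$, and each record with between $1$ and $2rJ$ cells. Whenever it outputs cells in at least $K$ distinct tables, list all keys under which these cells are live. By (2), there are at most $(24r)^{2rJ}S^{2J}$ such records, so the list has at most $\Lambda$ entries. For uniform $x$, the key is independent of the cells. It therefore lies in the list with probability at most $2^{-m}\Lambda$.

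Suppose $\rho$ is not good. Each phase exposes at most $2r$ cells, so Lemma A.1 gives a witness with at least $JM$ phases. Keep the first $JM$, which expose at most $t$ cells. The terms of one phase contain at most $r(r+1)$ key variables. By the pigeonhole principle, some $J$ phases have all their key variables in the same set $R$. Let $\mathcal P$ consist of these phases. They expose between $K$ and $2rJ$ cells.

With probability at least $2^{-t}$, a uniform $y$ meets the hypothesis of Lemma A.2, and then the true key is in the list. Hence $2^{-t}\Pr[\rho\text{ is not good}]\le2^{-m}\Lambda$. ∎

## B Proofs for Incompressibility (Theorem 3.2)

Throughout this appendix $n$ is sufficiently large. Put
$$g=\Big\lfloor\min\big\{(\log\log n)^{1/10},\,(T/\log n)^{1/4}\big\}\Big\rfloor,\quad m=\Big\lfloor\frac T{g+1}\Big\rfloor,\quad a=\Big\lfloor\frac{\log n}{g^2}\Big\rfloor,\quad K=\Big\lceil\frac{2m}a\Big\rceil.$$
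Then $g\to\infty$, $m\ge g^2\log n$ and $K\le m$.

### B.1 The Problem

**Lemma B.1.** There are linear maps $h_1,\dots,h_n:\mathbb F_2^m\to\mathbb F_2^a$ such that each output bit depends on at most $\lceil\log^2n\rceil$ input bits, and any $K$ of the maps have joint rank at least $m-m/g$.

*Proof.* Let $u=\lceil\log^2n\rceil$. Choose every row independently as a sum of $u$ independent vectors. Each summand is zero with probability $1/2$ and is otherwise a uniform unit vector.

Let $U$ be a subspace of codimension $c\ge m/g$. By Fourier inversion, a row lies in $U$ with probability
$$\mathbb E_{\xi\in U^\perp}(1-|\xi|/m)^u,$$
where $|\xi|$ is Hamming weight. A uniform $\xi\in U^\perp$ is uniform on some set of $c$ coordinates. By Hoeffding's inequality, $\Pr[|\xi|<c/4]\le e^{-c/8}$. The displayed probability is thus at most $e^{-c/8}+e^{-u/(4g)}\le n^{-3}$.

Fix $K$ maps and reveal $2m$ of their rows in order. If the joint rank is less than $m-m/g$, at least $m$ of these rows fall in the span of their predecessors while that span has codimension at least $m/g$. This has probability at most $4^mn^{-3m}$. There are at most $n^m$ choices of $K$ maps, so a union bound finishes the proof. ∎

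Let $n_0=m$, and let $f_0$ be parity on $m$ bits. For $i\in[g]$, an input to $f_i$ has $n_i=m+2^an_{i-1}$ bits. It consists of a key $v\in\mathbb F_2^m$ followed by $n_{i-1}$ tables of $2^a$ bits each. The live cell of table $\beta$ is $h_\beta(v)$. Define
$$f_i(x)=f_{i-1}(\mathsf{Sel}(x)).$$
We have $n_g\le2m\,2^{ag}\le2Tn^{1/g}\le n$. The problem is to compute $f_g$ on the first $n_g$ input bits. Each $f_i$ is balanced, because $\mathsf{Sel}$ maps uniform inputs to uniform outputs.

### B.2 Proof of Part 1

Let $x^{(g)}$ be the input to $f_g$, and let $x^{(i-1)}=\mathsf{Sel}(x^{(i)})$. The transformer writes the keys of $x^{(g)},\dots,x^{(1)}$, followed by the $m$ prefix parities of $x^{(0)}$. This is $(g+1)m\le T$ tokens, and the last is the answer.

Each bit of $x^{(i)}$ equals one input bit. That input bit is specified by a sequence of $g-i$ addresses, one for each selection already made. There are at most $2^{ag}\le n$ possible sequences. For a fixed sequence, all the tables involved are fixed. Checking the sequence then amounts to checking at most $ag$ parities of at most $\lceil\log^2n\rceil$ previously written key bits. Such parities have circuits of constant depth and size polynomial in $n$.

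Taking an OR over the sequences, each token is computed from the input and earlier tokens by a circuit of fixed depth and polynomial size. Lemma D.2 turns these circuits into a transformer. ∎

### B.3 Proof of Parts 2 and 3

Apply Lemma A.4 with $r=g^4$, $P=g^9$, $S=n^g$ and $\kappa=m/g$. Lemma B.1 supplies its hypothesis. Our choices give
$$J=O\Big(\frac m{g^2\log n}\Big),\qquad M=2^{O(g^8\log g)}\le\sqrt{\log n},\qquad t=O\Big(\frac{g^2m}{\sqrt{\log n}}\Big)=O(m/g).$$
Each of $\log M$, $r(r+1)\lceil m/P\rceil$, $2rJ\log(24r)$ and $2J\log S$ is also $O(m/g)$. So for any $S$ many $r$-DNFs, the restriction fails to be $(t,r)$-good with probability at most
$$\delta=2^{-m+O(m/g)}\le1.$$
Moreover, $t+r\le m$.

A decision tree of depth less than $m$ has zero advantage on every $f_i$. Indeed, after fixing all $i$ remaining restrictions, it is a tree of depth less than $m$ trying to compute the parity of $m$ uniform bits.

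For $j\ge1$, let $\mathcal C_j$ be the class of circuits with at most $S$ gates and depth at most $j$, whose output is an unnegated AND gate and whose inputs are decision trees of depth at most $r$. This class is closed under restrictions. Let $\gamma_{i,j}$ be its largest advantage on $f_i$, and put $\gamma_{i,0}=0$. We claim that for $i,j\ge1$,
$$\gamma_{i,j}\le\delta\,\gamma_{i-1,j}+2^t\gamma_{i-1,j-1}. \tag{3}$$

Take $C\in\mathcal C_j$. Call a gate a *bottom gate* if all its inputs are trees. Each bottom gate is an $r$-DNF or the negation of one. Apply the restriction for the outermost selection of $f_i$, with goodness defined by these DNFs. There are three cases.

- If $\rho$ is not good, $C|_\rho$ has advantage at most $\gamma_{i-1,j}$ on $f_{i-1}$.
- If $\rho$ is good and $C$ has depth 1, then $C|_\rho$ has a tree of depth less than $t+r\le m$. Its advantage is zero.
- If $\rho$ is good and $C$ has depth at least 2, consider each leaf of the common tree. Replace the bottom gates by their trees at that leaf, and feed the literals defining the leaf into the output gate. This writes $C|_\rho$ as a sum of at most $2^t$ circuits in $\mathcal C_{j-1}$.

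Averaging over $\rho$ proves (3). Since $\gamma_{0,j}\le1$, induction on $i$ gives
$$\gamma_{i,j}\le2^{i+tj}\delta^{i-j}.$$
For constant $j$, it follows that
$$\gamma_{g,j}\le2^{-gm+O(jm)}=2^{-(1-O(j/g))T}.$$

A circuit of depth $\Delta$ and size $n^c$ lies in $\mathcal C_{\Delta+1}$ for large $n$, after adding an output gate. Averaging over the unused input bits proves Part 2. Part 3 follows from Lemma 3.1 with $\theta=T^{-1/2}$. ∎

## C Proofs for Permutation Composition (Theorem 3.3)

### C.1 A Hard Formula

Let $\Sigma=\mathbb F_2^b$ and $q=2^b$. The gadget $G_r$ takes $2r$ shares in $\Sigma^{12}$ and a table indexed by $\Sigma^{12}$. It returns the cell indexed by the sum of the shares.

For a list $(r_1,\dots,r_j)$, form a read-once formula with $j$ levels. Level $i$ consists of gadgets $G_{r_i}$, and level 1 is next to the variables. Let $f$ be the first bit of the sum of $m$ copies of this formula on disjoint variables. It is balanced under uniform inputs.

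**Lemma C.1.** Suppose $1\le r_1\le r$, $r_2=\dots=r_j=r$, $q\ge36r^2$, $t\ge1$ and $m\ge jt$. Let $C$ be a circuit of depth at most $j$ and size at most $q^r$, whose inputs are decision trees of depth at most $r_1$. Then $\mathrm{adv}(C,f)\le jq^{-t}$.

*Proof.* We use induction on $j$. Apply the restriction of Lemma A.3 to the gadgets at level 1. Their outputs become independent uniform variables $y$.

If $j=1$, then $C$ or its negation is an $r_1$-DNF. Use Lemma A.3 with $S=1$ and $\ell=0$. Except with probability $q^{-t}$, $C|_\rho$ has a tree of depth less than $t\le m$. Each path misses a summand of $f$, so the advantage is zero.

If $j>1$, use Lemma A.3 on the bottom gates with $\ell=r$. Restrictions that are not good contribute at most $q^{-t}$. For a good restriction, condition on a leaf of the common tree. Its path touches fewer than $t$ copies of the formula. Condition also on all remaining variables in those copies.

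At least $(j-1)t$ copies remain, and their variables are uniform. Up to complementation, $f$ has the same form with $j-1$ levels. The circuit now has depth at most $j-1$, and its inputs are trees of depth at most $r$. By induction, each conditional advantage is at most $(j-1)q^{-t}$. ∎

### C.2 Evaluating the Formula by Permutations

**Lemma C.2.** Let $f$ have $\Delta$ levels. Suppose $\lambda\ge b(12\Delta+1)$ and $k\ge m\prod_{j=1}^{\Delta}(48r_j+1)$. Each assignment $x$ can be mapped to permutations $\pi_1,\dots,\pi_k$ of $\{0,1\}^\lambda$ so that $\mathsf{Hop}_{k,W}(\pi)=f(x)$ and each entry $\pi_i(v)$ depends on at most one variable of $x$.

*Proof.* Read a point of $\{0,1\}^\lambda$ as an output symbol $o\in\Sigma$, followed by registers $u_1,\dots,u_\Delta\in\Sigma^{12}$ and unused bits.

A *route* descends from the root of one copy of the formula. At a gadget of level $j$, it chooses either one of the $24r_j$ share inputs or the cell indexed by the current content of $u_j$. In the second case we say that it *reads* $u_j$.

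Define a procedure Add, whose arguments are a route and a target symbol of the state. If the route ends at a variable, Add emits one instruction, which adds that variable to the target. If the route ends at a gadget of level $j$, Add does the following.

1. For each share input, it calls Add on the route extended by that input. The target is the corresponding coordinate of $u_j$.
2. It calls Add on the route extended by the cell indexed by $u_j$, with the original target.
3. It repeats the calls of step 1.

Start with the empty route and target $o$. In every call, the target lies outside the registers read by the route. Each instruction is therefore an involution on the set of all states. The image of a fixed state depends on one variable.

We claim that if $u_1,\dots,u_j$ are zero on entry, a call at level $j$ adds the value of its gadget to the target and changes nothing else. This follows by induction on $j$. Step 1 places the address in $u_j$, step 2 adds the addressed value, and step 3 clears $u_j$ because $\Sigma$ has characteristic 2.

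Run Add on each of the $m$ copies. Starting from $0^\lambda$, the final state has first bit $f(x)$. A call at level $j$ makes $48r_j+1$ calls, so there are at most $k$ instructions. Pad the list with identity maps. ∎

### C.3 Proof of Part 1

Take $A=10^7$ and $\nu=\lfloor k/(A\Delta\sigma)^{\Delta-1}\rfloor$. We may assume $\nu\ge1$. Put
$$b=\lfloor\lambda/(13\Delta)\rfloor,\qquad r=26\Delta\sigma,\qquad t=26\Delta\nu+1,\qquad m=\Delta t.$$
The hypothesis on $W$ gives $\lambda\ge13\Delta$. Hence $q\ge W^{1/(26\Delta)}\ge36r^2$ and $q^r\ge W^\sigma$.

Use $\Delta$ levels with $r_1=1$ and $r_2=\dots=r_\Delta=r$. Since $\Delta^2\le4^{\Delta-1}$,
$$m\prod_j(48r_j+1)\le27\Delta^2\nu\cdot49\cdot(49r)^{\Delta-1}\le\nu(A\Delta\sigma)^{\Delta-1}\le k.$$
So Lemma C.2 applies.

Next we make the permutations uniform. Choose independent permutations $\phi_0,\dots,\phi_k$. Here $\phi_0$ is uniform among those fixing $0^\lambda$, $\phi_k$ is uniform among those preserving the first bit, and the others are uniform. Put
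$$\pi_i'=\phi_i\circ\pi_i\circ\phi_{i-1}^{-1}.$$

Fix $x$ and write $\Pi=\pi_k\circ\cdots\circ\pi_1$. Given $\phi_0$ and $\phi_k$, the tuple $\pi'$ is uniform among tuples with product $\phi_k\Pi\phi_0^{-1}$. This product is uniform on a double coset. That double coset consists of all permutations sending $0^\lambda$ to a point with first bit $f(x)$. Thus $\pi'$ is uniform among tuples with answer $f(x)$. Since $f$ is balanced, $\pi'$ is uniform when $x$ is.

For each fixed choice of the $\phi_i$, every entry of $\pi'$ still depends on at most one variable of $x$. In either input encoding, $C(\pi')$ is then a circuit whose inputs are trees of depth at most 1. Applying Lemma C.1 and averaging over the $\phi_i$ gives
$$\mathrm{adv}(C,\mathsf{Hop}_{k,W})\le\Delta q^{-t}\le q^{-26\Delta\nu}\le W^{-\nu}.$$
∎

### C.4 Proof of Part 2

Consider the statement that a segment of at most $\sigma^j$ consecutive maps sends a given point into a given set $U$. We show that for $j\ge1$ it has circuits of depth $j+1$, both with an OR gate and with an AND gate at the output. For $j=0$ and a singleton $U$, the statement is a conjunction of literals.

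Split the segment into at most $\sigma$ pieces of length at most $\sigma^{j-1}$. Take the OR, over the at most $W^\sigma$ sequences of endpoints ending in $U$, of the conjunction of the statements for the pieces. Using their AND forms and merging adjacent AND gates gives depth $j+1$. For the AND form, negate the OR form for the complement of $U$.

Now cut the $k$ maps into $s=\lceil k/\sigma^{\Delta-1}\rceil$ segments of length at most $\sigma^{\Delta-1}$. Let $C$ assert that each segment except the last fixes $0^\lambda$, and that the last sends $0^\lambda$ to a point with first bit 1. Merging the output gates gives depth $\Delta$. The recursion uses $O(k\Delta)$ segments, each with $O(W^2)$ statements requiring $O(W^\sigma)$ new gates.

The event $C=1$ has probability $\frac12W^{-(s-1)}$ and implies that the answer is 1. This gives the stated advantage. If $s=1$, the circuit is exact. ∎

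## D Transformer Constructions

We use the fixed-point format of Li et al. with precision parameter $s=3$ and no exponent bits. Its largest number $B$ is at least 2. By their Lemmas E.1 and E.2, $\exp(-B)$ rounds to $0$ and $\exp(B)$ rounds to $B$.

All coordinates of our residual streams lie in $\{0,1\}$, and one is always 1. Unused sublayers have zero weights. A stored bit $y$ is emitted using the logits $-By$ for token 0 and $-B(1-y)$ for token 1. The next two lemmas adapt constructions in their Appendix E, including their use of a saturated softmax denominator.

**Lemma D.1.** Suppose each position $p$ stores binary strings $Q_p$ and $K_p$, all of the same length, and a binary vector $V_p$. Suppose that for every $p$, the set $\{j\le p:K_j=Q_p\}$ is nonempty and the sum of $V_j$ over it is binary. One attention layer, with embedding size linear in the length of the stored data, can write this sum into unused coordinates.

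*Proof.* Use the query $(1,Q,1-Q,Q,1-Q)$ and the key $B\cdot(1,K-1,-K,K-1,-K)$. The first coordinate product is $B$. If the strings match, all other products are zero. Otherwise all other products are $0$ or $-B$, and at least two are $-B$. The rounded score is therefore $B$ for a match and $-B$ otherwise.

The rounded exponentials are $B$ and $0$, and their rounded sum is $B$. So the attention weights are 1 on matches and 0 elsewhere. ∎

**Lemma D.2.** Suppose polynomially many bits are defined by $x_{n+i}=C_i(x_1,\dots,x_{n+i-1})$, where the $C_i$ have bounded depth and polynomial size. A standard family with vocabulary $\{0,1\}$ generates exactly these bits.

*Proof.* Give position $p$ the one-hot encoding $e_p$. A feedforward layer computes $x_pe_p$, using $xy=\mathrm{relu}(x+y-1)$ for bits. Lemma D.1 with empty strings sums these vectors, so position $p$ holds the whole prefix.

It remains to evaluate the OR over $i$ of $(e_p)_{n+i-1}\wedge C_i$. Write this as a constant-depth circuit of NOR gates. A NOR gate is one neuron with weights $-1$ and bias $1$, and saturation does not change its output. Each level takes one feedforward layer. ∎

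**Proof of Theorem 3.4, Part 1.** Let $v_0=0^\lambda$ and $v_i=\pi_i(v_{i-1})$. The transformer places bit $c$ of $v_i$ at position $n+(i-1)\lambda+c$. The position encoding contains the following fields, of total length $O(\log n)$.

- **Task.** Position $n+(i-1)\lambda+c-1$ stores $i$, $i-1$ and $c$ in binary. Positions before $n$ store the task for $i=c=1$.
- **Group and slot.** The position holding bit $c$ of $v_i$ has group $i$ and slot $e_c\in\{0,1\}^\lambda$. Input positions have group 0 and the zero slot.
- **Address.** The input position holding bit $c$ of $\pi_i(v)$ has address $(i,v,c)$. Other positions have the zero address.

Layer 1 multiplies each slot by the token at that position. In layer 2, a position with task $(i,c)$ uses Lemma D.1 to sum these products over group $i-1$. By induction on the generated tokens, the result is $v_{i-1}$. For $i=1$, the matching positions are input positions and the result is $0^\lambda$.

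In layer 3, the position matches $(i,v_{i-1},c)$ against the addresses and copies the token found there. There is exactly one match, and for positions up to $n$ it is position 1. The copied token is bit $c$ of $v_i$, which the transformer emits. After $(k-1)\lambda$ steps, the next token is the first bit of $v_k$. ∎

## E Discussion on the Scope of the Results

**Precision.** The lower bounds use only that a forward pass is in $\mathsf{AC}^0$. For fixed-point numbers with logarithmic precision, Theorem 3.7 of Li et al. places all the polynomial-width classes between $\mathsf{TC}^0$ and $\mathsf{P}/\mathrm{poly}$. Separating any two of them would prove $\mathsf{TC}^0\ne\mathsf{P}/\mathrm{poly}$.

**Circuit size.** Our hard problems make adaptive lookups into an input much longer than the CoT. We do not prove that some circuit of size $T$ needs $\Omega(T)$ steps at polynomial width. For $T=\log^2n$, that statement would separate non-uniform $\mathsf{NC}^1$ from $\mathsf{P}/\mathrm{poly}$. If the two classes were equal, circuits of polylogarithmic size would have formulas of polylogarithmic size, and these are in $\mathsf{AC}^0$.

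**Explicitness.** The problem in Theorem 3.2 depends on the linear maps of Lemma B.1, whose existence we prove probabilistically. The problems in Theorems 3.3 to 3.5 are explicit. We have not optimized constants, and the bounds are meaningful only for very long inputs.
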